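# An $L_1$ Sum Theorem for Multiple-Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite sum of reproducing-kernel Hilbert spaces is governed by a single kernel, and its elements split linearly into components. We ask what remains of this fact in multiple-kernel regression with generalized total-variation (gTV) regularization. For any finite dictionary of real, scalar, shift-invariant admissible kernels on $\mathbb R^d$, we prove that three properties are equivalent: the search space is the native space of one admissible kernel; its elements can be split stably into components, by a linear or nonlinear rule; and it is isomorphic to an $L_1$ space. Thus, a model that truly needs several kernels has components that are unstable in the gTV norms. The key step is topological and uses Taylor's description of the cohomology of the measure algebra. The theorem is specific to one output: with two or more, even a linear splitting puts no bound on the number of kernels required. We also compute this number for every dictionary of anisotropic Bessel potentials.

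**Keywords:** Multiple-kernel regression, generalized total variation, sums of native spaces, stable decomposition, measure algebra.

## 1. Introduction

Multiple-kernel regression models an unknown function as a sum $f=f_1+\dots+f_N$, with one kernel $k_n$ per component. Aziznejad and Unser (2018) proposed to fit this model to data $(x_m,y_m)$ by solving

$$\min_{f=f_1+\dots+f_N}\ \sum_{m=1}^M E(f(x_m),y_m)+\lambda\sum_{n=1}^N\|\mathrm L_n\{f_n\}\|_{\mathcal M},\tag{1}$$

where $k_n$ is the Green's function of $\mathrm L_n$ and $\|\cdot\|_{\mathcal M}$ is the total-variation norm. They showed that some solution uses at most $M$ shifted kernels, whatever the value of $N$. This leaves a basic question: when is a search space built from $N$ kernels different from every search space built from one?

### 1.1 Sums of Native Spaces

For quadratic penalties, the answer is never. The sum of the reproducing-kernel Hilbert spaces (RKHS) of $k_1,\dots,k_N$ is the RKHS of $k_1+\dots+k_N$, and the optimal components depend linearly on $f$ (Aronszajn, 1950). Unser and Aziznejad (2022) extend the representer theory to sums of Banach spaces, but their concern is the form of the minimizers.

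The closest structural results concern spaces of smooth functions defined by several sup norms, which are analogous to the predual of the search space of (1). Henkin (1967) proved that the classical spaces of smooth functions of several variables are not uniformly homeomorphic to spaces of continuous functions. Kislyakov et al. (2015) treat arbitrary finite families of constant-coefficient differential operators on a torus. They give a sufficient condition for nonisomorphism with a $C(K)$ space and, in dimension two, a converse under an ellipticity assumption. For the operators in (1), which act on $\mathbb R^d$ and have nonvanishing symbols, we obtain a necessary and sufficient condition with no homogeneity or ellipticity assumption.

### 1.2 Toward a Sum Theorem for gTV

With gTV penalties, both parts of Aronszajn's theorem can fail. We show that they fail together. Our contributions are as follows.

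- **A sum theorem (Theorem 9).** For real scalar admissible kernels on $\mathbb R^d$, the search space is a single native space if and only if it has a stable splitting, and if and only if it is isomorphic to a complemented subspace of an $L_1$ space. If the given kernels are even, the single kernel can be chosen positive-definite.
- **Instability on finite data (Theorem 10).** Otherwise, every rule for extracting components becomes arbitrarily ill-conditioned, in the gTV interpolation norms, as the samples fill $\mathbb R^d$. For Bessel potentials, it suffices that they fill a ball.
- **Failure for several outputs (Theorem 11).** With $d'\ge2$ outputs, there are dictionaries that split linearly but need arbitrarily many kernels.
- **An exact count (Theorem 13).** A dictionary of Bessel potentials needs as many kernels as there are distinct anisotropies among its roughest members.

The averaging arguments that produce a projection from a splitting are classical (Lindenstrauss, 1964; Rosenthal, 1966; Henkin, 1967). The main step is to produce a *kernel* from that projection. Adding the given kernels does not work, and no linear combination of them need work either (Example 14). The obstruction is a line bundle over the spectrum of the measure algebra. We show that it is trivial for real kernels, by combining a theorem of Taylor (1971) with a symmetry argument like the one used for Bloch bundles by Panati (2007).

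Section 2 fixes the notations. Section 3 reduces stable splittings to idempotent matrices of measures, which are analyzed in Section 4. The main theorems are in Section 5 and the examples in Section 6.

## 2. Preliminaries and Notations

We write $\mathcal M$ for the convolution algebra of finite real measures on $\mathbb R^d$, with unit $\delta$, and $\mathcal A=\mathcal M+\mathrm i\mathcal M$ for the complex one. The space $\mathcal M^N$, with the sum norm, is the dual of $C_0(\mathbb R^d)^N$ with the maximum norm. An $L_1$ space is a space $L_1(\varrho)$ for an arbitrary measure $\varrho$. By Kakutani's theorem, $\mathcal M$ is one. We set $\tau_zf=f(\cdot-z)$, $\check f=f(-\,\cdot)$, and $\hat\mu(\omega)=\int \mathrm e^{-\mathrm i\omega\cdot x}\,\mathrm d\mu(x)$. The class $\mathcal O$ consists of the smooth functions all of whose derivatives have at most polynomial growth.

For a subspace $W\subseteq\mathbb R^d$, let $\chi_W(\mu)$ be the total mass of the discrete part of the image of $\mu$ in $\mathbb R^d/W$. Images and discrete parts respect convolution. Hence, $\chi_W$ is a character of $\mathcal A$, and $\chi_W(\check\mu)=\chi_W(\mu)$.

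**Definition 1** A real function $k\in C_0(\mathbb R^d)$ is an *admissible kernel* if $\hat k$ and $1/\hat k$ belong to $\mathcal O$. Its operator $\mathrm L$ has frequency response $1/\hat k$. Its native space is $\mathcal M_{\mathrm L}=k*\mathcal M$, with the norm $\|\mathrm L\{k*\mu\}\|_{\mathcal M}=\|\mu\|_{\mathcal M}$.

This is the class of Aziznejad and Unser (2018). A *dictionary* is a list $k_1,\dots,k_N$ of admissible kernels. Its synthesis operator and search space are

$$S\boldsymbol\mu=\sum_{n=1}^Nk_n*\mu_n,\qquad \mathcal B=S(\mathcal M^N),\qquad \|f\|_{\mathcal B}=\min_{S\boldsymbol\mu=f}\|\boldsymbol\mu\|_{\mathcal M}.$$

The minimum exists because $S$ is continuous from the weak* topology to that of pointwise convergence. Problem (1) is regression over the Banach space $\mathcal B$ with the penalty $\lambda\|f\|_{\mathcal B}$.

The *effective size* $N_{\rm eff}$ is the least number of kernels in a dictionary with the same set $\mathcal B$. The kernels of that dictionary need not come from the original one. By the closed-graph theorem, the two norms are then equivalent.

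To relate this notion to data, define for $X\subseteq\mathbb R^d$ and $y:X\to\mathbb R$ the interpolation cost

$$\beta_X(y)=\inf\{\|f\|_{\mathcal B}: f|_X=y\}.$$

Let $\beta_{X,n}$ be the cost for the kernel $k_n$ alone. For finite $X$, these are norms on $\mathbb R^X$, since native spaces contain the Schwartz functions. By weak* compactness, $\beta_{\mathbb R^d}(f)$ is the supremum of $\beta_X(f|_X)$ over finite $X$. Thus, $N_{\rm eff}=1$ means exactly that one kernel reproduces the optimal cost within a constant factor, uniformly over all finite data sets.

## 3. Stable Splittings

**Definition 2** A *splitting* is a map $\Phi:\mathcal B\to\mathcal M^N$ such that $S\Phi(f)=f$ for all $f$. It is *stable* if there is $C<\infty$ such that

$$\|\Phi(f)-\Phi(g)\|\le C\quad\text{whenever}\quad\|f-g\|\le1.\tag{2}$$

A splitting assigns to $f$ the components $f_n=k_n*\Phi_n(f)$. Every Lipschitz or uniformly continuous splitting is stable.

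Every abelian group $H$ carries an invariant mean $\mathfrak m$ on its bounded functions. For a bounded map $F$ from $H$ into a dual space $Y'$, define $\mathfrak m_hF(h)\in Y'$ by

$$\langle\mathfrak m_hF(h),\varphi\rangle=\mathfrak m_h\langle F(h),\varphi\rangle,\qquad\varphi\in Y.$$

Its norm is at most $\sup_h\|F(h)\|$. When $Y'=\mathcal M^N$ and $SF(h)=f$ for all $h$, we have $S\,\mathfrak m_hF(h)=f$, because $\boldsymbol\mu\mapsto(S\boldsymbol\mu)(x)$ is weak*-continuous.

The next lemma is the invariant-mean form of the linearization principle of Lindenstrauss (1964).

**Lemma 3** *Let $\Phi$ map a normed space into a dual space and satisfy (2). Then $Tf=\mathfrak m_g\big(\Phi(g+f)-\Phi(g)\big)$ is linear, and $\|T\|\le C$.*

**Proof** By chaining, the increment is bounded by $C\lceil\|f\|\rceil$, so $T$ is well-defined. We have

$$\Phi(g+f+f')-\Phi(g)=[\Phi(g+f'+f)-\Phi(g+f')]+[\Phi(g+f')-\Phi(g)].$$

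The invariance of the mean shows that $T$ is additive. Since $T$ is bounded by $C$ on the unit ball, it is continuous and hence linear. ∎

**Proposition 4** *If $\mathcal B$ has a stable splitting, or is isomorphic to a complemented subspace of an $L_1$ space, then it has a bounded linear splitting.*

**Proof** The first case follows from Lemma 3, since $S(\Phi(g+f)-\Phi(g))=f$.

For the second, we use the lifting argument of Grothendieck (1955). Let $Z$ be the closed span, in $Y=C_0(\mathbb R^d)^N$, of the vectors $(k_n(x-\cdot))_n$ with $x\in\mathbb R^d$. Then $\ker S=Z^\perp$. Hence, $\mathcal B=Z'$ and $S$ is the restriction map $Y'\to Z'$.

Let $F$ be an $L_1$ space, and let $J:\mathcal B\to F$ and $R:F\to\mathcal B$ be bounded operators with $RJ=\mathrm{Id}$. The operator $R$ corresponds to an operator $Z\to F'$. The dual of an $L_1$ space is injective, so this operator extends to $Y$. The extension corresponds to an operator $\tilde R:F\to Y'$ with $S\tilde R=R$. Then $\tilde RJ$ is a bounded linear splitting. ∎

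**Proposition 5** *If $\mathcal B$ has a bounded linear splitting, then there is a matrix $\mathbf P\in\mathcal M^{N\times N}$ such that*

$$\mathbf P*\mathbf P=\mathbf P,\qquad\operatorname{tr}\mathbf P=\delta,\qquad S(\mathbf P*\boldsymbol\mu)=S\boldsymbol\mu\quad\text{for all }\boldsymbol\mu\in\mathcal M^N.$$

**Proof** Let $T$ be the splitting. Shifts are isometries of $\mathcal B$. Hence, $\tilde Tf=\mathfrak m_x(\tau_{-x}T\tau_xf)$ is a bounded linear splitting that commutes with shifts.

The operator $U_n\varphi=\tilde T(k_n*\varphi)$ is bounded from $L_1(\mathbb R^d)$ to $\mathcal M^N$ and commutes with shifts. Writing convolution as a Bochner integral in $L_1$ gives $U_n(\psi*\varphi)=\psi*U_n\varphi$. As in Wendel (1952), let $\varphi$ run through an approximate identity, and let $\mathbf p_n$ be a weak* cluster point of $U_n\varphi$. Then $U_n\psi=\psi*\mathbf p_n$. The matrix $\mathbf P$ with columns $\mathbf p_n$ therefore satisfies

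$$\tilde T(\psi*S\boldsymbol\mu)=\psi*\mathbf P*\boldsymbol\mu,\qquad\psi\in L_1(\mathbb R^d).\tag{3}$$

Applying $S$ to (3) gives $S(\mathbf P*\boldsymbol\mu)=S\boldsymbol\mu$. Equation (3) also shows that $\mathbf P$ annihilates $\ker S$. Since $\mathbf P*\boldsymbol\mu-\boldsymbol\mu\in\ker S$, the matrix $\mathbf P$ is idempotent.

Fix $\omega$ and put $\hat{\mathbf k}=(\hat k_n(\omega))_n$. We have $\hat{\mathbf k}^T\hat{\mathbf P}(\omega)=\hat{\mathbf k}^T$, so $\hat{\mathbf P}(\omega)\ne0$. For a Gaussian $\varphi$, the Schwartz vectors $\varphi*(k_1\mathbf e_n-k_n\mathbf e_1)$, $2\le n\le N$, lie in $\ker S$. Their Fourier transforms at $\omega$ are $N-1$ independent vectors in the kernel of $\hat{\mathbf P}(\omega)$. Thus, $\hat{\mathbf P}(\omega)$ is an idempotent of rank one and has trace $1$. This holds for every $\omega$, so $\operatorname{tr}\mathbf P=\delta$. ∎

## 4. Idempotent Matrices of Measures

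We now show that the range of $\mathbf P$ has a single generator. It is not enough to work with frequency responses, because a measure whose Fourier transform is bounded away from zero need not be invertible. We must use the whole space $\Delta$ of characters of $\mathcal A$. Below, $H^p$ denotes Čech cohomology with integer coefficients.

### 4.1 The Cohomology of the Spectrum

We use two general facts about commutative unital complex Banach algebras, stated here for $\mathcal A$.

**(F1)** The Gelfand transform induces an isomorphism $u\mapsto[u]$ from the invertible elements of $\mathcal A$, modulo exponentials, onto $H^1(\Delta)$ (Arens, 1963; Royden, 1963).

**(F2)** It induces a bijection between the isomorphism classes of finitely generated projective $\mathcal A$-modules and those of complex vector bundles over $\Delta$ (Novodvorskii, 1967; Taylor, 1976; see also Brudnyi and Sasane, 2022, Section 4).

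For a subspace $V\subseteq\mathbb R^d$, let $G_V$ be $\mathbb R^d$ with the group topology in which $V$ is open and has its usual topology. These are all the locally compact group topologies at least as fine as the usual one. Indeed, such a group has an open subgroup $\mathbb R^j\times K$ with $K$ compact, and $K$ must be trivial. Let $\Delta_V$ be the spectrum of the subalgebra $L_1(G_V)+\mathbb C\delta$ of $\mathcal A$. Taylor's theorem for general locally compact abelian groups then reads as follows.

**Theorem 6 (Taylor (1971, 1973))** *For every $p\ge1$, the restriction maps $\Delta\to\Delta_V$ induce an isomorphism $\bigoplus_VH^p(\Delta_V)\to H^p(\Delta)$.*

Let $j=\dim V$. The dual group of $G_V$ is $\mathbb R^j\times K_V$, where $K_V$ is the compact dual of the discrete group $\mathbb R^{d-j}$. The space $\Delta_V$ is this dual group, compactified by one point if $j\ge1$. Since $K_V$ is an inverse limit of tori,

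$$H^p(\Delta_V)\cong H^{p-j}(K_V)\cong\textstyle\bigwedge^{p-j}_{\mathbb Z}(\mathbb R^{d-j}),\qquad p\ge1,\tag{4}$$

where the right-hand side is $\mathbb Z$ for $p=j$ and $0$ for $p<j$. These groups are torsion-free. Inversion in the dual group acts on them by $(-1)^j(-1)^{p-j}=(-1)^p$.

Complex conjugation of measures defines an involution of $\Delta$ by $(\iota\chi)(\mu)=\overline{\chi(\bar\mu)}$. It induces inversion on every $\Delta_V$. Theorem 6 therefore gives

$$H^p(\Delta)\text{ is torsion-free, and }\iota^*=(-1)^p\text{ on }H^p(\Delta),\qquad p\ge1.\tag{5}$$

We also use the elementary implication

$$\exp(\nu)=\delta\ \Longrightarrow\ \nu\in2\pi\mathrm i\mathbb Z\,\delta,\tag{6}$$

which holds because $\hat\nu$ is continuous on the connected set $\mathbb R^d$.

### 4.2 Existence of a Real Generator

The group $H^2(\Delta)$ is nonzero even for $d=1$, so the next theorem is false for complex measures.

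**Theorem 7** *Let $\mathbf P\in\mathcal M^{N\times N}$ satisfy $\mathbf P*\mathbf P=\mathbf P$ and $\operatorname{tr}\mathbf P=\delta$. Then $\mathbf P*\mathcal M^N=\mathcal M*\mathbf g$ for some $\mathbf g\in\mathcal M^N$.*

**Proof** For each $\chi\in\Delta$, the matrix $\chi(\mathbf P)$ is an idempotent of trace one. Its range defines a line bundle $\ell$ over $\Delta$. Since $\mathbf P$ is real, $(\iota\chi)(\mathbf P)=\overline{\chi(\mathbf P)}$, so $\iota^*\ell=\bar\ell$. By (5), the Chern class satisfies

$$c_1(\ell)=\iota^*c_1(\ell)=c_1(\bar\ell)=-c_1(\ell),$$

and hence vanishes. Thus, $\ell$ is trivial. By (F2), $\mathbf P*\mathcal A^N$ is free on one generator $\mathbf h$.

The conjugate $\bar{\mathbf h}$ lies in the same module, so $\bar{\mathbf h}=u*\mathbf h$ for some $u\in\mathcal A$. Conjugating again gives $u*\bar u=\delta$. Since $\chi(\bar u)=\overline{(\iota\chi)(u)}$, (5) gives $[\bar u]=-\iota^*[u]=[u]$. Hence, $2[u]=0$ and so $[u]=0$.

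By (F1), $u=\exp(\nu)$ for some $\nu\in\mathcal A$. The real measure $\nu+\bar\nu$ has exponential $\delta$, so it vanishes by (6). The generator $\mathbf g=\exp(\nu/2)*\mathbf h$ then satisfies

$$\bar{\mathbf g}=\exp(-\nu/2)*\exp(\nu)*\mathbf h=\mathbf g.$$

Every element of $\mathbf P*\mathcal M^N$ has the form $\mu*\mathbf g$ with $\mu\in\mathcal A$. Taking real parts completes the proof. ∎

A related argument, given in Appendix A, preserves symmetry.

**Proposition 8** *If $k_1,\dots,k_N$ are even and $\mathcal B=k*\mathcal M$ for some $k\in\mathcal B$, then $k$ can be chosen even.*

## 5. Sums of Native Spaces

### 5.1 The Sum Theorem

**Theorem 9 (Sum theorem for gTV)** *For any dictionary of real scalar admissible kernels on $\mathbb R^d$, the following are equivalent.*

1. *$\mathcal B$ is the native space of one admissible kernel $k$; that is, $N_{\rm eff}=1$.*
2. *$\mathcal B$ has a bounded linear splitting.*
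3. *$\mathcal B$ has a stable splitting.*
4. *$\mathcal B$ is isomorphic, as a Banach space, to a complemented subspace of an $L_1$ space.*

*In that case, one can take $k=\sum_n\mu_n*k_n$ with compactly supported $\mu_n\in\mathcal M$. If all the $k_n$ are even, this $k$ can also be taken even and positive-definite.*

**Proof** Assume 1. Then $\mathcal B$ is isomorphic to $\mathcal M$, which gives 4. Writing $k=S\boldsymbol\mu$, we see that $k*\nu\mapsto\nu*\boldsymbol\mu$ is a bounded linear splitting, which gives 2 and 3. By Proposition 4, each of 3 and 4 implies 2.

Assume 2. Proposition 5 and Theorem 7 give

$$\mathcal B=S(\mathbf P*\mathcal M^N)=k*\mathcal M,\qquad k=S\mathbf g.$$

It remains to make $k$ admissible. Write $k=\sum_n\mu_n*k_n$ and $k_n=\nu_n*k$. Convolution by $k$ is injective on $\mathcal M$, because convolution by $k_1$ is. Therefore,

$$\sum_{n=1}^N\mu_n*\nu_n=\delta.\tag{7}$$

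Let $\mu_n'$ be the restriction of $\mu_n$ to a ball centered at the origin. If the ball is large, then $u=\sum_n\mu_n'*\nu_n$ satisfies $\|u-\delta\|_{\mathcal M}<1$ and is invertible in $\mathcal M$. Hence, the function $k'=\sum_n\mu_n'*k_n=u*k$ also satisfies $\mathcal B=k'*\mathcal M$.

We have $k'\in C_0(\mathbb R^d)$. We also have $\hat k'\in\mathcal O$, because the $\mu_n'$ have compact support. The identity $k_1=\nu_1*u^{-1}*k'$ gives $|\hat k_1|\le C|\hat k'|$. Thus, $1/\hat k'$ has polynomial growth, and it belongs to $\mathcal O$ by the quotient rule. This proves 1.

If the $k_n$ are even, start from the even $k$ of Proposition 8 and replace $\mu_n$ by $(\mu_n+\check\mu_n)/2$ before truncating. Then $\hat k'$ is real and never vanishes. After a change of sign, it is positive, so $k'$ is positive-definite. ∎

Condition 4 makes no reference to shifts. Thus, if $N_{\rm eff}\ge2$, no linear bijection from $\mathcal B$ onto $\mathcal M$, shift-invariant or not, turns the penalty in (1) into an equivalent total-variation norm.

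### 5.2 Finite Data Sets

For finite $X$, consider all maps $\Phi:\mathbb R^X\to(\mathbb R^X)^N$ with $\sum_n\Phi_n(y)=y$. One example is obtained by solving the interpolation version of (1) and returning the samples of the components. Let $\kappa(X)$ be the infimum of the constants $C$ for which some such map satisfies

$$\sum_{n=1}^N\beta_{X,n}\big(\Phi_n(y)-\Phi_n(y')\big)\le C\quad\text{whenever}\quad\beta_X(y-y')\le1.$$

We call an admissible kernel *local* if every $\phi\in C_c^\infty(\mathbb R^d)$ satisfies

$$\|\mathrm L\{\phi\,\tau_zk\}\|_{\mathcal M}\le C_\phi(1+|z|)^{-d-1},\qquad z\in\mathbb R^d.\tag{8}$$

**Theorem 10 (Instability of the components)** *Assume that $N_{\rm eff}\ge2$. Let $\Omega=\mathbb R^d$ or, if all the kernels are local, let $\Omega$ be any open ball. If the finite sets $X_j$ satisfy $\operatorname{dist}(x,X_j)\to0$ for every $x\in\Omega$, then $\kappa(X_j)\to\infty$.*

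**Proof** Otherwise, we may assume that $\kappa(X_j)<C$ for all $j$. By Lemma 3, there are linear maps $T^j$ as above with constant $C$. Given $f\in\mathcal B$, choose $\boldsymbol\mu^j\in\mathcal M^N$ with $\|\boldsymbol\mu^j\|_{\mathcal M}\le C\|f\|_{\mathcal B}$ and $k_n*\mu_n^j=T_n^j(f|_{X_j})$ on $X_j$.

Let $\boldsymbol\mu$ be the weak* limit of $\boldsymbol\mu^j$ along a fixed free ultrafilter. For $x\in\Omega$, fix $x_j\in X_j$ with $x_j\to x$. Since $k_n$ is uniformly continuous,

$$(k_n*\mu_n)(x)=\lim_j\,[T_n^j(f|_{X_j})](x_j)$$

along the same ultrafilter. Hence, $U_nf=(k_n*\mu_n)|_\Omega$ is linear in $f$, and

$$\sum_nU_nf=f|_\Omega,\qquad\sum_n\beta_{\Omega,n}(U_nf)\le C\|f\|_{\mathcal B}.$$

If $\Omega=\mathbb R^d$, this gives a bounded linear splitting, contrary to Theorem 9.

If $\Omega$ is a ball, choose $\phi,\psi\in C_c^\infty(\Omega)$ and a lattice $\Lambda$ such that $\sum_{l\in\Lambda}\tau_l\phi=1$ and $\psi\phi=\phi$. Integrating (8) against the measures that represent $f$ and $g$ gives

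$$\sum_{l\in\Lambda}\|\phi\,\tau_{-l}f\|_{\mathcal B}\le C'\|f\|_{\mathcal B},\qquad\|\mathrm L_n\{\psi g\}\|_{\mathcal M}\le C'\beta_{\Omega,n}(g).$$

Thus, the series

$$f_n=\sum_{l\in\Lambda}\tau_l\big[\psi\,U_n(\phi\,\tau_{-l}f)\big]$$

converges absolutely in $\mathcal M_{\mathrm L_n}$. It depends linearly and boundedly on $f$, and $\sum_nf_n=f$. This again contradicts Theorem 9. ∎

### 5.3 Vector-Valued Learning

With $d'$ outputs, an admissible kernel is a real $d'\times d'$ matrix $\mathbf K$ with entries in $C_0(\mathbb R^d)$ such that the entries of $\hat{\mathbf K}$ and $\hat{\mathbf K}^{-1}$ lie in $\mathcal O$. Its native space is $\mathbf K*\mathcal M^{d'}$. Search spaces, splittings, and $N_{\rm eff}$ are defined as before.

**Theorem 11** *For all $d\ge1$, $d'\ge2$, and $r\ge1$, there is a dictionary of admissible $d'\times d'$ kernels that has a bounded linear splitting and satisfies $N_{\rm eff}>r$.*

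The proof is in Appendix B. Such a dictionary satisfies Conditions 2–4 of Theorem 9, but not Condition 1. The reason is that two real outputs can carry a complex kernel, for which the Chern class in Theorem 7 need not vanish.

## 6. Examples of Dictionaries

We first give a lower bound for $N_{\rm eff}$. Its proof uses a dilation argument in the spirit of de Leeuw and Mirkil (1964).

**Lemma 12** *Assume that $R^s\hat k_n(R\xi)\to h_n(\xi)$ as $R\to\infty$, locally uniformly on an open set $U$, with the same $s$ for all $n$. If $h_1,\dots,h_N$ are linearly independent on $U$, then $N_{\rm eff}=N$.*

**Proof** Let $S\boldsymbol\mu=0$, $x\in\mathbb R^d$, and $\varphi\in C_c^\infty(U)$. The Riemann–Lebesgue lemma and dominated convergence give

$$0=\sum_n\int R^s\hat k_n(R\xi)\,\hat\mu_n(R\xi)\,\mathrm e^{\mathrm iR\xi\cdot x}\varphi(\xi)\,\mathrm d\xi\ \longrightarrow\ \sum_n\mu_n(\{x\})\int h_n\varphi .$$

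Hence, no $\mu_n$ has an atom. It follows that $\theta(S\boldsymbol\mu)=(\chi_{\{0\}}(\mu_n))_n$ is a well-defined linear map from $\mathcal B$ onto $\mathbb R^N$. It satisfies $\theta(\nu*f)=\chi_{\{0\}}(\nu)\theta(f)$. If $\mathcal B=\sum_{i=1}^rk_i'*\mathcal M$, then the vectors $\theta(k_i')$ span $\mathbb R^N$, so $r\ge N$. ∎

The Bessel potential $G_s$, with $s>d$, has Fourier transform $(1+|\omega|^2)^{-s/2}$.

**Theorem 13** *Let $k_n(x)=G_{s_n}(\mathbf A_nx)$, with $s_n>d$ and $\mathbf A_n$ invertible, and put $s=\min_ns_n$. Then $N_{\rm eff}$ is the number of distinct matrices $\mathbf A_n^T\mathbf A_n$, up to positive multiples, among the indices with $s_n=s$. Moreover, all these kernels are local.*

**Proof** Up to a constant, $\hat k_n=(1+q_n)^{-s_n/2}$, where $q_n(\omega)=\omega^T(\mathbf A_n^T\mathbf A_n)^{-1}\omega$. We use the following standard fact. If, for some $\epsilon>0$,

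$$|\partial^\gamma\sigma(\omega)|\le C(1+|\omega|)^{-\epsilon-|\gamma|},\qquad|\gamma|\le d+1,\tag{9}$$

then $\sigma$ is the Fourier transform of an $L_1$ function of norm $O(C)$. Indeed, its $j$th dyadic piece contributes $O(C2^{-j\epsilon})$.

*Upper bound.* If $s_n>s_m$, then $\hat k_n/\hat k_m$ satisfies (9). If $s_n=s_m$ and $q_n$ is a multiple of $q_m$, this ratio is a constant plus a function that satisfies (9). In both cases, $k_n\in k_m*\mathcal M$, and $k_n$ can be discarded. We may thus assume that all the orders equal $s$ and that no two of the $q_n$ are proportional.

*Lower bound.* We apply Lemma 12 with $U=\mathbb R^d\setminus\{0\}$ and $h_n$ proportional to $q_n^{-s/2}$. Let $N\geq2$. For generic $a,b\in\mathbb R^d$, the quadratics $t\mapsto q_n(a+tb)$ have no real roots and are pairwise nonproportional. Their roots $z_n$ in the upper half-plane are therefore distinct. Continue a linear relation among the functions $q_n(a+tb)^{-s/2}$ analytically along a path to $z_n$ that avoids the other roots. Only the $n$th function is unbounded on this path, so its coefficient vanishes. Hence, the $h_n$ are independent.

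*Locality.* Let $k$ be one of the kernels. Away from the origin, $k$ is smooth and all its derivatives decay exponentially. Thus, every Schwartz seminorm of $\phi\,\tau_zk$ decays exponentially for large $z$, which gives (8) there.

For bounded $z$, the functions $\phi_z=\tau_{-z}\phi$ form a bounded set in the Schwartz space. The Fourier transform of $\mathrm L\{\phi_zk\}$ is

$$\phi(z)+(2\pi)^{-d}\int\hat\phi_z(\eta)\,\frac{\hat k(\omega-\eta)-\hat k(\omega)}{\hat k(\omega)}\,\mathrm d\eta .$$

By the mean-value theorem and Peetre's inequality, the integral satisfies (9) with $\epsilon=1$, uniformly in $z$. This proves (8). ∎

Isotropic Bessel potentials of any widths and orders therefore give a single native space. By contrast, $\mathrm e^{-|x|}$ and $\mathrm e^{-|\mathbf Ax|}$, which have order $d+1$, give $N_{\rm eff}=2$ unless $\mathbf A$ is a multiple of an orthogonal matrix. Their components are then unstable on samples that fill any ball.

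Lemma 12 also applies to the sub-Gaussian kernels $\exp(-\|\mathbf A_nx\|_\alpha^\alpha)$ with a common $\alpha\in(0,2)$. The symmetric stable density is asymptotic to $c|t|^{-1-\alpha}$. Hence, $h_n(\xi)$ is proportional to $\prod_i|b_{n,i}\cdot\xi|^{-1-\alpha}$ off the hyperplanes $b_{n,i}^\perp$, where the $b_{n,i}$ are the columns of $\mathbf A_n^{-1}$. If no two of these matrices share a column direction, the $h_n$ blow up on different hyperplanes, and $N_{\rm eff}=N$.

Finally, the kernel of Theorem 9 cannot in general be found by mixing the given kernels.

**Example 14** There is an even, compactly supported probability measure $\sigma$ whose convolution powers are mutually singular (Rudin, 1962, Chapter 5). Its spectrum in $\mathcal A$ is the closed unit disk (Bailey et al., 1972). Put

$$\mu_\pm=\sigma*\sigma\pm\sigma+\tfrac12\delta,\qquad k_\pm=\mu_\pm*G_{d+1}.$$

Since $\hat\mu_\pm\ge1/4$, both kernels are admissible and positive-definite. The identity $\delta=\mu_++\mu_--\sigma*(\mu_+-\mu_-)$ shows that $\mathcal B=G_{d+1}*\mathcal M$.

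However, for any real $a$ and $b$, the polynomial $(a+b)(z^2+\frac12)+(a-b)z$ has a zero in the unit disk. Indeed, either it vanishes at $0$ or its roots have product $1/2$. Thus, $a\mu_++b\mu_-$ is not invertible, and $(ak_++bk_-)*\mathcal M\ne\mathcal B$.

## 7. Conclusion

For real scalar admissible kernels on $\mathbb R^d$, multiple-kernel regression with gTV obeys a dichotomy. Either its penalty is equivalent to that of one kernel, or its components cannot be extracted stably in the gTV norms. Both cases occur among the standard kernels. With two or more outputs, the dichotomy fails for topological reasons.

Our results concern equivalence of norms, not equality of estimators, and they give no growth rate for $\kappa(X)$. We also do not know whether the word "complemented" can be removed from Theorem 9.

## Appendix A. Proof of Proposition 8

For a unit vector $v$, let $b_v$ be the real measure on the line $\mathbb Rv$ with

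$$\hat b_v(\omega)=\frac{1-\mathrm iv\cdot\omega}{1+\mathrm iv\cdot\omega}.$$

It equals $-\delta$ plus the density $2\mathrm e^{-t}\mathbf 1_{t>0}$ along $t\mapsto tv$. We have $\check b_v=b_v^{-1}$. Moreover, $\chi_W(b_v)=1$ if $v\in W$, and $\chi_W(b_v)=-1$ otherwise.

By (F1), Theorem 6, and (4) with $p=1$, every invertible $u\in\mathcal A$ has the form

$$u=\delta_h*b_{v_1}^{m_1}*\dots*b_{v_l}^{m_l}*\exp(\nu),\tag{10}$$

with $h\in\mathbb R^d$, $m_i\in\mathbb Z$, $\nu\in\mathcal A$, and pairwise nonparallel $v_i$. This factorization is due to Taylor (1971) for $d=1$; see Berger and Lindner (2025) for $\mathbb R^d$.

**Proof** As in the proof of Theorem 9, convolution by $k$ is injective and $k_n=\nu_n*k$, where the $\nu_n$ satisfy (7). Since $\mathcal B$ is invariant under reflection, $\check k=u*k$ for some $u\in\mathcal M$. Reflecting again gives $u*\check u=\delta$.

The evenness of $k_n$ gives $\nu_n=\check\nu_n*u$. For each subspace $W$, (7) shows that $\chi_W(\nu_n)\ne0$ for some $n$. Hence, $\chi_W(u)=1$.

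Factor $u$ as in (10). Then $\exp(\nu+\check\nu)=\delta$, so $\nu+\check\nu=2\pi\mathrm ij\delta$ for an integer $j$, by (6). It follows that $\chi_W(\exp\nu)=(-1)^j$. Therefore,

$$j+\sum_{i:\,v_i\notin W}m_i\quad\text{is even for every }W.$$

Taking $W=\mathbb R^d$ shows that $j$ is even. Comparing $W=\{0\}$ with $W=\mathbb Rv_i$ shows that each $m_i$ is even.

Replacing $\nu$ by $\nu-\pi\mathrm ij\delta$ leaves $\exp(\nu)$ unchanged and makes $\nu$ odd. By (10), $\exp(\nu)$ is real. Hence, $\nu-\bar\nu$ is a multiple of $\delta$ by (6), and it vanishes because it is odd. The measure

$$w=\delta_{h/2}*b_{v_1}^{m_1/2}*\dots*b_{v_l}^{m_l/2}*\exp(\nu/2)$$

is thus real, with $w*w=u$ and $\check w=w^{-1}$. The function $w*k$ generates $\mathcal B$, and its reflection is $w^{-1}*u*k=w*k$. ∎

## Appendix B. Proof of Theorem 11

**Proof** *A projection on the torus.* We use a shifted form of the two-band model of Qi et al. (2006). On $\mathbb T^2$, put

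$$v=(\sin\theta_1,\ \cos\theta_2,\ 1+\cos\theta_1+\sin\theta_2),\qquad
\boldsymbol\Pi=\frac1{2|v|}\begin{pmatrix}|v|+v_3&v_1-\mathrm iv_2\\ v_1+\mathrm iv_2&|v|-v_3\end{pmatrix}.$$

At the four points where $v_1=v_2=0$, the values of $v_3$ are $3,1,1,-1$. Thus, $v$ never vanishes, and $\boldsymbol\Pi$ is a smooth projection of rank one. The map $v/|v|$ has exactly one preimage of the south pole, and this preimage is regular. Its degree is therefore $\pm1$, so the Chern class of the range of $\boldsymbol\Pi$ generates $H^2(\mathbb T^2)$.

Each entry of $\boldsymbol\Pi$ has modulus at least $(v_1^2+v_2^2)/(4|v|^2)$. We claim that

$$\sin^2t+\cos^2(\sqrt2\,t)\ge c(1+|t|)^{-2},\qquad t\in\mathbb R.\tag{11}$$

Write $t=\pi a+\epsilon_1$ and $\sqrt2\,t=\pi b/2+\epsilon_2$, with $a$ an integer, $b$ an odd integer, and $|\epsilon_i|\le\pi/2$. Since $|8a^2-b^2|\ge1$,

$$\sqrt2|\epsilon_1|+|\epsilon_2|\ge\tfrac\pi2|2\sqrt2a-b|\ge\frac{\pi/2}{2\sqrt2|a|+|b|}.$$

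The bound $|\sin\epsilon_i|\ge2|\epsilon_i|/\pi$ now gives (11).

*The dictionary.* Set $q=rd'$, $N=2^q$, and $t_j=\pi^j$. The $2q$ numbers $t_j$ and $\sqrt2\,t_j$, for $1\le j\le q$, are independent over $\mathbb Q$. The Fourier series of $\boldsymbol\Pi$ converges absolutely. Hence, there is an idempotent $N\times N$ matrix $\mathbf P$ of complex discrete measures such that

$$\hat{\mathbf P}(\omega)=\bigotimes_{j=1}^q\boldsymbol\Pi(t_j\omega_1,\sqrt2\,t_j\omega_1).$$

The entries of $\hat{\mathbf P}$ have bounded derivatives. By (11), they have modulus at least $c'(1+|\omega|)^{-2q}$. Put $G=G_{d+1}$ and $k_n=P_{1,n}*G$. Then $k_n$ is a complex function in $C_0(\mathbb R^d)$, and $\hat k_n,1/\hat k_n\in\mathcal O$. Define

$$\mathbf K_n=\begin{pmatrix}\operatorname{Re}k_n&-\operatorname{Im}k_n\\ \operatorname{Im}k_n&\operatorname{Re}k_n\end{pmatrix}\oplus G\,\mathbf I_{d'-2}.$$

A constant complex change of basis turns $\mathbf K_n$ into $\operatorname{diag}(k_n,\bar k_n,G,\dots,G)$. Thus, $\mathbf K_n$ is admissible.

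*The splitting.* Identify the first two outputs with $\mathbb C$. The search space is $\mathcal B_0\oplus(G*\mathcal M)^{d'-2}$, where $\mathcal B_0$ is the range of

$$S_0\boldsymbol\mu=G*(\mathbf P*\boldsymbol\mu)_1,\qquad\boldsymbol\mu\in\mathcal A^N.$$

The matrix $\hat{\mathbf P}(\omega)$ has rank one and a nonzero first row. Hence, $S_0\boldsymbol\mu=0$ if and only if $\mathbf P*\boldsymbol\mu=0$. It follows that $S_0\boldsymbol\mu\mapsto\mathbf P*\boldsymbol\mu$ is a bounded linear splitting of $\mathcal B_0$. It is also a module isomorphism from $\mathcal B_0$ onto $\mathbf P*\mathcal A^N$. Assigning the remaining outputs to $\mathbf K_1$ gives a bounded linear splitting of the whole search space.

*The number of kernels.* Suppose that $N_{\rm eff}\le r$. The columns of $r$ matrix kernels then generate the search space over $\mathcal M$. Hence, $\mathbf P*\mathcal A^N$ is generated by $q$ elements. In other words, there are $\boldsymbol\Gamma\in\mathcal A^{N\times q}$ and $\mathbf H\in\mathcal A^{q\times N}$ with

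$$\mathbf P*\boldsymbol\Gamma=\boldsymbol\Gamma,\qquad\mathbf P=\boldsymbol\Gamma*\mathbf H.$$

Taking discrete parts preserves these identities, so we may assume that $\boldsymbol\Gamma$ and $\mathbf H$ are discrete.

Now take Gelfand transforms on $\Delta_{\{0\}}$, the compact dual of the discrete group $\mathbb R^d$. The range of $\mathbf P$ defines a line bundle $\ell$, and the columns of $\boldsymbol\Gamma$ give $q$ sections with no common zero. Thus, $\ell$ is pulled back from $\mathbb{CP}^{q-1}$, and $c_1(\ell)^q=0$.

On the other hand, the cohomology ring of $\Delta_{\{0\}}$ is $\bigwedge_{\mathbb Z}(\mathbb R^d)$. The tensor-product formula for $\hat{\mathbf P}$ gives

$$c_1(\ell)=\pm\sum_{j=1}^q(t_j\mathbf e_1)\wedge(\sqrt2\,t_j\mathbf e_1).$$

Its $q$th power is $\pm q!$ times the exterior product of $2q$ rationally independent vectors, which is nonzero. This contradiction shows that $N_{\rm eff}>r$. ∎

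## References

R. Arens. The group of invertible elements of a commutative Banach algebra. *Studia Mathematica (Seria Specjalna)*, 1:21–23, 1963.

N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

S. Aziznejad and M. Unser. An $L_1$ representer theorem for multiple-kernel regression. arXiv:1811.00836, 2018. Later versions are titled *Multi-kernel regression with sparsity constraint*.

W. J. Bailey, G. Brown, and W. Moran. Spectra of independent power measures. *Proceedings of the Cambridge Philosophical Society*, 72:27–35, 1972.

D. Berger and A. Lindner. Invertible complex measures on Euclidean spaces. arXiv:2506.09012, 2025.

A. Brudnyi and A. Sasane. Projective freeness and Hermiteness of complex function algebras. arXiv:2208.04901, 2022.

K. de Leeuw and H. Mirkil. A priori estimates for differential operators in $L_\infty$ norm. *Illinois Journal of Mathematics*, 8:112–124, 1964.

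A. Grothendieck. Une caractérisation vectorielle-métrique des espaces $L^1$. *Canadian Journal of Mathematics*, 7:552–561, 1955.

G. M. Henkin. Impossibility of a uniform homeomorphism between spaces of smooth functions of one and of $n$ variables ($n\ge2$). *Matematicheskii Sbornik*, 74:595–607, 1967.

S. V. Kislyakov, D. V. Maksimov, and D. M. Stolyarov. Differential expressions with mixed homogeneity and spaces of smooth functions they generate in arbitrary dimension. *Journal of Functional Analysis*, 269:3220–3263, 2015. See also arXiv:1209.2078.

J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Mathematical Journal*, 11:263–287, 1964.

M. E. Novodvorskii. Certain homotopical invariants of spaces of maximal ideals. *Matematicheskie Zametki*, 1:487–494, 1967.

G. Panati. Triviality of Bloch and Bloch–Dirac bundles. *Annales Henri Poincaré*, 8:995–1011, 2007.

X.-L. Qi, Y.-S. Wu, and S.-C. Zhang. Topological quantization of the spin Hall effect in two-dimensional paramagnetic semiconductors. *Physical Review B*, 74:085308, 2006.

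H. P. Rosenthal. *Projections onto Translation-Invariant Subspaces of $L^p(G)$*. Memoirs of the American Mathematical Society 63, 1966.

H. L. Royden. Function algebras. *Bulletin of the American Mathematical Society*, 69:281–298, 1963.

W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.

J. L. Taylor. The cohomology of the spectrum of a measure algebra. *Acta Mathematica*, 126:195–225, 1971.

J. L. Taylor. *Measure Algebras*. CBMS Regional Conference Series in Mathematics 16, 1973.

J. L. Taylor. Topological invariants of the maximal ideal space of a Banach algebra. *Advances in Mathematics*, 19:149–206, 1976.

M. Unser and S. Aziznejad. Convex optimization in sums of Banach spaces. *Applied and Computational Harmonic Analysis*, 56:1–25, 2022.

J. G. Wendel. Left centralizers and isomorphisms of group algebras. *Pacific Journal of Mathematics*, 2:251–261, 1952.
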